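# The Oracle Property of Nonconcave Penalized Likelihood via a Single Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

The oracle property is a basic justification for variable selection by nonconcave penalized likelihood. Its proofs usually treat the existence of a root-$n$ consistent estimator, its sparsity and its limiting distribution in separate steps. In this paper, all three are deduced from one inequality: the derivative of the penalized likelihood in the direction of an explicit point of the true submodel is positive unless that point has already been reached. This gives a short, self-contained proof of the oracle theorem of Fan and Li (2001) for every root-$n$ consistent local maximizer. As in their theorem, the dimension is fixed and the observations are independent and identically distributed from a regular model. Their two conditions on the penalty are read uniformly over root-$n$ neighborhoods, as their own proof requires. Examples show that the theorem is false if either condition is read only pointwise.

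**Key Words:** Directional derivative, oracle estimator, penalized likelihood, SCAD, sparsity.

## 1 Introduction

Penalized likelihood selects variables and estimates their coefficients in one operation. Fan and Li (2001, Theorem 2) showed that, with a suitable penalty, this operation has the oracle property. The zero coefficients are estimated as exactly zero with probability tending to one, and the others have the limiting distribution that they would have in the true submodel. Their proof has three stages, each with its own Taylor expansion. The criterion is first bounded on a sphere to obtain a root-$n$ consistent local maximizer. The signs of its partial derivatives are then examined to obtain sparsity. Finally the likelihood equations are expanded to obtain asymptotic normality.

Later work has kept this division. Fan and Peng (2004) carry it over to a growing number of parameters. Zou (2006), for the adaptive LASSO, and Johnson, Lin and Zeng (2008), for penalized estimating functions, read sparsity off the first-order conditions once a rate is known. Fan and Lv (2011), Loh and Wainwright (2017) and Gauss and Nagler (2024) solve the problem on the true submodel and then verify that the solution also solves the full problem.

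We show that one stage suffices. To each point $\boldsymbol\beta$ of a small closed ball we attach a target in the true submodel, defined by one linear system. The target is interior to the ball, and the criterion increases from $\boldsymbol\beta$ toward it unless the two coincide. Hence every local maximizer on the ball equals its own target. This identity says at once that the maximizer is interior, root-$n$ consistent, sparse and asymptotically linear.

The argument has several antecedents. Comparing a local solution with the oracle estimator through its first-order condition is a device of Zhang and Zhang (2012) and Feng and Zhang (2019) for least squares. The basic inequality of the latter paper is the closest relative of ours that we know. A Newton step on the true submodel is used by Johnson, Lin and Zeng (2008). The averaged Hessian appears in Loh and Wainwright (2017) and Gauss and Nagler (2024), who also use slowly growing root-$n$ neighborhoods. What we add is a target that depends on the point being tested, together with a test that remains valid on the boundary of the ball. As a result, no estimator has to be constructed and no rate has to be proved beforehand.

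In Section 2, we motivate the inequality by least squares and state its consequence as a deterministic lemma. The oracle theorem is stated in Section 3. Section 4 contains the two counterexamples and a comparison with earlier proofs, and Section 5 concludes. All remaining proofs are in the Appendix.

## 2 Penalized least squares and a direction of ascent

Write the true parameter as $\boldsymbol\beta_0=(\boldsymbol\beta_{10}^T,\mathbf 0^T)^T\in\mathbb R^d$, where the $s$ components of $\boldsymbol\beta_{10}$ are nonzero. Other vectors and matrices are partitioned in the same way. We write $\|\cdot\|$ for the Euclidean norm and its operator norm. Consider maximizing

$$F(\boldsymbol\beta)=G(\boldsymbol\beta)-\sum_{j>s}p(|\beta_j|),\tag{2.1}$$

where $G$ collects the smooth terms of the criterion, including the penalty on the first $s$ coordinates.

Take first the linear model $\mathbf y=\mathbf X\boldsymbol\beta_0+\boldsymbol\varepsilon$ with a penalty that is flat near the nonzero coefficients. Near $\boldsymbol\beta_0$ we then have $G(\boldsymbol\beta)=-\|\mathbf y-\mathbf X\boldsymbol\beta\|^2/(2n)$ up to a constant. The gradient is $\mathbf g-H(\boldsymbol\beta-\boldsymbol\beta_0)$, with $\mathbf g=\mathbf X^T\boldsymbol\varepsilon/n$ and $H=\mathbf X^T\mathbf X/n$. The oracle estimator has blocks $\boldsymbol\beta_{10}+H_{11}^{-1}\mathbf g_1$ and $\mathbf 0$. Moving toward it shrinks every spurious coefficient, so both the curvature and the penalty work in its favor. Only the residual gradient at the oracle estimator works against it, and this is of the order of $\|\mathbf g\|$ wherever the move begins.

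This reasoning does not require $H$ to be constant.

**Lemma 1.** *Let $B$ be the closed ball with center $\boldsymbol\beta_0$ and radius $\delta$. Let $G$ be differentiable at each point of $B$, and let $p$ be differentiable on $(0,\delta]$. Suppose that there are a vector $\mathbf g$, matrices $H(\boldsymbol\beta)$ and positive constants $\kappa,K$ such that, for all $\boldsymbol\beta\in B$ and $\mathbf x\in\mathbb R^d$,*

$$\nabla G(\boldsymbol\beta)=\mathbf g-H(\boldsymbol\beta)(\boldsymbol\beta-\boldsymbol\beta_0),\qquad \mathbf x^TH(\boldsymbol\beta)\mathbf x\ge\kappa\|\mathbf x\|^2,\qquad \|H(\boldsymbol\beta)\|\le K.\tag{2.2}$$

*Suppose also that*

$$\|\mathbf g\|<\kappa\delta\qquad\text{and}\qquad(1+K/\kappa)\|\mathbf g\|<\kappa\theta+p'(\theta)\quad\text{for }0<\theta\le\delta.\tag{2.3}$$

*Then every local maximizer $\boldsymbol\beta$ of the restriction of $F$ to $B$ satisfies*

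$$\boldsymbol\beta_2=\mathbf 0,\qquad H_{11}(\boldsymbol\beta)(\boldsymbol\beta_1-\boldsymbol\beta_{10})=\mathbf g_1,\qquad\|\boldsymbol\beta-\boldsymbol\beta_0\|\le\|\mathbf g\|/\kappa<\delta.\tag{2.4}$$

For $\kappa=1$, the function $\kappa\theta+p'(\theta)$ is the one that Fan and Li (2001, Section 2) use to describe thresholding in orthonormal designs.

## 3 The oracle property of penalized likelihood

### 3.1 Penalized likelihood and conditions on the penalty

Let $L(\boldsymbol\beta)$ be the log-likelihood of observations $\mathbf V_1,\dots,\mathbf V_n$, and let

$$Q(\boldsymbol\beta)=L(\boldsymbol\beta)-n\sum_{j=1}^dp_{\lambda_n}(|\beta_j|).$$

The dimension $d$ and the parameter $\boldsymbol\beta_0$ are fixed. The penalty is nonnegative, vanishes at $0$, is differentiable on $(0,\infty)$, and has a second derivative at each $|\beta_{j0}|$, $j\le s$. Denote by $I$ the Fisher information at $\boldsymbol\beta_0$ and by $I_1$ its leading $s\times s$ block. Put

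$$\mathbf b=\big(p'_{\lambda_n}(|\beta_{j0}|)\,\mathrm{sgn}(\beta_{j0})\big)_{j\le s},\qquad\Sigma=\mathrm{diag}\{p''_{\lambda_n}(|\beta_{j0}|)\}_{j\le s},\qquad a_n=\max_{j\le s}|p'_{\lambda_n}(|\beta_{j0}|)|.$$

Fan and Li impose two conditions on the penalty. The first is stated in their Theorem 2, and the second is inherited from their Theorem 1:

$$\liminf_{n\to\infty}\,\liminf_{\theta\to0+}p'_{\lambda_n}(\theta)/\lambda_n>0\qquad\text{and}\qquad\Sigma\to0.\tag{3.1}$$

Their proof uses both uniformly over neighborhoods of size $n^{-1/2}$. The first is applied on the whole interval $(0,Cn^{-1/2})$ in the proof of their Lemma 1. The second is applied to increments of $p'_{\lambda_n}$ over steps of order $n^{-1/2}$ in the proofs of their Theorems 1 and 2. Written out, the conditions are that, for every $C>0$,

$$\liminf_{n\to\infty}\ \inf_{0<\theta\le Cn^{-1/2}}p'_{\lambda_n}(\theta)/\lambda_n>0\tag{3.2}$$

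and

$$\max_{j\le s}\ \sup_{0<|t|\le Cn^{-1/2}}\left|\frac{p'_{\lambda_n}(|\beta_{j0}|+t)-p'_{\lambda_n}(|\beta_{j0}|)}{t}\right|\to0.\tag{3.3}$$

Uniform conditions of these kinds are explicit in Johnson, Lin and Zeng (2008) and Gauss and Nagler (2024), respectively. The SCAD and hard thresholding penalties satisfy both when $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. We show in §4.1 that neither condition can be replaced by its counterpart in (3.1).

### 3.2 Sampling properties

By a *root-$n$ consistent local maximizer* we mean an estimator $\widehat{\boldsymbol\beta}=\boldsymbol\beta_0+O_P(n^{-1/2})$ that is a local maximizer of $Q$ with probability tending to one. Conditions (A)–(C) below are the regularity conditions of Fan and Li, which are recalled in the Appendix.

**Theorem 1 (Oracle property).** *Suppose that the observations are independent and identically distributed, that Conditions (A)–(C), (3.2) and (3.3) hold, and that $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. Then a root-$n$ consistent local maximizer exists if and only if $a_n=O(n^{-1/2})$. Every root-$n$ consistent local maximizer $\widehat{\boldsymbol\beta}$ has the following properties.*

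(i) **(Sparsity)** $P(\widehat{\boldsymbol\beta}_2=\mathbf 0)\to1$.

(ii) **(Asymptotic normality)** *In distribution,*

$$\sqrt n\,(I_1+\Sigma)\big\{\widehat{\boldsymbol\beta}_1-\boldsymbol\beta_{10}+(I_1+\Sigma)^{-1}\mathbf b\big\}\to N(\mathbf 0,I_1).$$

Parts (i) and (ii) are Theorem 2 of Fan and Li. The existence statement supplies the part of their Theorem 1 to which that theorem refers. Their Theorem 1 also gives slower rates when $\sqrt n\,a_n$ is unbounded. These play no role in the oracle property and are not treated here.

The oracle property is sometimes understood to mean only that *some* local maximizer satisfies (i) and (ii). In that form it does hold under the first condition of (3.1) as printed.

**Corollary 1.** *In Theorem 1, replace (3.2) by the first condition of (3.1), and assume that $a_n=O(n^{-1/2})$. Then there exists a root-$n$ consistent local maximizer satisfying (i) and (ii).*

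**Remark 1.** For the SCAD and hard thresholding penalties, under the assumptions of Theorem 1, the same proof shows that every *consistent* local maximizer is root-$n$ consistent and satisfies (i) and (ii). Indeed, for these penalties $\kappa\theta+p'_{\lambda_n}(\theta)\ge\min(\kappa,1)\lambda_n$ for all $\theta>0$. Also, for large $n$, $p'_{\lambda_n}$ vanishes on a fixed neighborhood of each $|\beta_{j0}|$, $j\le s$. The proof therefore works with any radius $\delta_n\to0$ such that $\sqrt n\delta_n\to\infty$. Any consistent estimator lies in some such ball with probability tending to one. A related result for SCAD penalized least squares is given by Xiong, Dai and Qian (2011).

## 4 Examples and comparisons

### 4.1 The role of uniformity

In both examples, $\mathbf V_i$ is bivariate normal with mean $\boldsymbol\beta_0=(1,0)^T$ and identity covariance matrix, and $\lambda_n=n^{-1/4}$. With $\bar{\mathbf V}$ the sample mean, maximizing $Q$ amounts to minimizing

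$$\sum_{j=1}^2\Big\{\tfrac12(\bar V_j-\beta_j)^2+p_{\lambda_n}(|\beta_j|)\Big\}.$$

Let $\phi$ be a smooth nonincreasing function equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Each penalty below is continuous, bounded and concave on $[0,\infty)$. For large $n$, each has $\mathbf b=\mathbf 0$ and $\Sigma=0$, and each satisfies (3.1).

**Example 4.1.** (Failure of sparsity) Take $p'_{\lambda_n}(\theta)=\lambda_n\phi(n\theta)$. Then (3.3) holds but (3.2) does not. The penalty is constant beyond $2/n$, and both $|\bar V_1|$ and $|\bar V_2|$ exceed $2/n$ with probability tending to one. Thus $\bar{\mathbf V}$ is a root-$n$ consistent local maximizer, although $\bar V_2\ne0$ almost surely. It is even the global maximizer with probability tending to one. Moving $\beta_j$ into $[-2/n,2/n]$ saves at most $2\lambda_n/n=o(n^{-1})$ in penalty and costs at least $\frac12(|\bar V_j|-2/n)^2$.

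**Example 4.2.** (Failure of normality) Take

$$p'_{\lambda_n}(\theta)=\lambda_n\phi(\theta/\lambda_n)+n^{-1/2}\phi\{n(\theta-1)+3\}.$$

Then (3.2) holds but (3.3) does not. For large $n$, this derivative equals $n^{-1/2}$ on $[1/2,\,1-2/n]$ and $0$ on $[1-1/n,\infty)$. Consider

$$\widehat\beta_1=\bar V_1-n^{-1/2}\,\mathbf 1\{\bar V_1<1\},\qquad\widehat\beta_2=0.$$

This is a local maximizer whenever $\bar V_1>3/4$, $|\bar V_1-1|>2/n$ and $|\bar V_2|<\lambda_n$, an event whose probability tends to one. However, $\sqrt n(\widehat\beta_1-1)$ is distributed as $Z-\mathbf 1\{Z<0\}$ with $Z$ standard normal. This law has no mass in $(-1,0)$, so (ii) fails.

### 4.2 Comparison with earlier proofs

The proof in the Appendix consists of one expansion of the gradient and one sign computation, (A.1). Relative to Fan and Li (2001), it dispenses with the expansion of the criterion on a sphere, the preliminary rate theorem and the separate sparsity lemma.

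Relative to proofs through the restricted problem, it dispenses with solving that problem, extending the solution to the full problem, and excluding other local solutions. For the last step, Loh and Wainwright (2017) require the curvature of the loss to dominate the concavity of the penalty. Lemma 1 needs no such comparison. Those proofs also cover growing dimensions, which we do not address.

The coordinatewise sparsity argument of Zou (2006) and Johnson, Lin and Zeng (2008) is itself short. It compares the penalty with the score *at the estimator*, however, and so presupposes separate proofs of existence and of a rate. In (A.1) the penalty is compared with the linearized score *at the target*, which is of order $n^{-1/2}$ throughout the ball. This is why the rate can be a conclusion of the same inequality.

## 5 Conclusion

We proved the fixed-dimensional oracle theorem by showing that a local maximizer must coincide with an explicit point of the true submodel. Existence, the root-$n$ rate, sparsity and asymptotic normality all follow from this identity. The only limit theorems needed are the law of large numbers, the central limit theorem and Slutsky's theorem. Two examples showed that the conditions on the penalty cannot be taken merely pointwise.

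## Appendix: Proofs

**Regularity Conditions:**

(A) The observations are independent with a common density $f(\mathbf V,\boldsymbol\beta)$, which is identifiable and has support not depending on $\boldsymbol\beta$. The score $\nabla\log f$ has mean zero, and its covariance matrix equals $-E\nabla^2\log f$.

(B) At $\boldsymbol\beta_0$, this matrix, $I$, is finite and positive definite.

(C) On an open neighborhood $\omega$ of $\boldsymbol\beta_0$ in the parameter space, and for almost all $\mathbf V$, the third partial derivatives of $\log f$ exist and satisfy $|\partial^3\log f/\partial\beta_j\partial\beta_k\partial\beta_l|\le M_{jkl}(\mathbf V)$, where $E_{\boldsymbol\beta_0}M_{jkl}(\mathbf V)<\infty$.

**Proof of Lemma 1:**

Let $\boldsymbol\beta$ be a local maximizer of $F$ on $B$, possibly on the boundary. Write $H=H(\boldsymbol\beta)$ and put

$$\mathbf v=\begin{pmatrix}H_{11}^{-1}\mathbf g_1\\ \mathbf 0\end{pmatrix},\qquad\mathbf w=\mathbf g-H\mathbf v,\qquad\mathbf h=\boldsymbol\beta_0+\mathbf v-\boldsymbol\beta.$$

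The target is $\boldsymbol\beta_0+\mathbf v$. By (2.2), $H_{11}$ is invertible with $\|H_{11}^{-1}\|\le1/\kappa$. Hence $\|\mathbf v\|\le\|\mathbf g\|/\kappa<\delta$ and $\|\mathbf w\|\le(1+K/\kappa)\|\mathbf g\|$. By construction,

$$\mathbf w_1=\mathbf 0,\qquad\mathbf h_2=-\boldsymbol\beta_2,\qquad\nabla G(\boldsymbol\beta)=\mathbf w+H\mathbf h.$$

For $0\le t\le1$, the point $\boldsymbol\beta+t\mathbf h$ lies in $B$ and has second block $(1-t)\boldsymbol\beta_2$. Zero coordinates of $\boldsymbol\beta_2$ thus stay at zero, and $p$ is never differentiated at the origin. With $J=\{j>s:\beta_j\ne0\}$,

$$\begin{aligned}0\ \ge\ \frac{d}{dt}F(\boldsymbol\beta+t\mathbf h)\Big|_{t=0+}&=\mathbf h^TH\mathbf h+\sum_{j\in J}\big\{|\beta_j|\,p'(|\beta_j|)-w_j\beta_j\big\}\\&\ge\kappa\|\mathbf h_1\|^2+\sum_{j\in J}|\beta_j|\big\{\kappa|\beta_j|+p'(|\beta_j|)-\|\mathbf w\|\big\}.\end{aligned}\tag{A.1}$$

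Every term of the last sum is positive by (2.3). Therefore $J$ is empty and $\mathbf h_1=\mathbf 0$. That is, $\boldsymbol\beta=\boldsymbol\beta_0+\mathbf v$, which gives (2.4). ∎

**Proof of Theorem 1:**

Write $p=p_{\lambda_n}$. For each fixed $C$, we have (3.3), and (3.2) gives $\sqrt n\inf_{0<\theta\le Cn^{-1/2}}p'(\theta)\to\infty$. Both limits persist when $C=C_n\to\infty$ slowly enough, and we may also require $\delta_n=C_nn^{-1/2}\to0$. Let $B$ be the closed ball of radius $\delta_n$ about $\boldsymbol\beta_0$. Take $n$ so large that $B\subset\omega$ and $\delta_n<\min_{j\le s}|\beta_{j0}|$.

The function $F=Q/n$ has the form (2.1) with $G=L/n-\sum_{j\le s}p(|\beta_j|)$. On $B$ we have $\nabla G(\boldsymbol\beta)=\mathbf g-H(\boldsymbol\beta)(\boldsymbol\beta-\boldsymbol\beta_0)$, where

$$\mathbf g=\frac1n\nabla L(\boldsymbol\beta_0)-\begin{pmatrix}\mathbf b\\ \mathbf 0\end{pmatrix},\qquad H(\boldsymbol\beta)=-\frac1n\int_0^1\nabla^2L\{\boldsymbol\beta_0+t(\boldsymbol\beta-\boldsymbol\beta_0)\}\,dt+D(\boldsymbol\beta).$$

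Here $D(\boldsymbol\beta)$ is diagonal. Its $j$th entry is the quotient in (3.3) at $t=|\beta_j|-|\beta_{j0}|$ if $j\le s$ and $\beta_j\ne\beta_{j0}$, and is zero otherwise. By (C), the $(j,k)$ entry of $n^{-1}\nabla^2L$ is continuous on $B$ and differs from its value at $\boldsymbol\beta_0$ by at most $\delta_nn^{-1}\sum_{i,l}M_{jkl}(\mathbf V_i)$. The law of large numbers, (3.3) and the central limit theorem now give

$$\sup_{\boldsymbol\beta\in B}\|H(\boldsymbol\beta)-I\|=o_P(1),\qquad n^{-1/2}\nabla L(\boldsymbol\beta_0)\to N(\mathbf 0,I)\ \text{ in distribution}.\tag{A.2}$$

If a root-$n$ consistent local maximizer exists, then with probability tending to one it lies in $B$ and the first block of $\nabla G$ vanishes there. By (A.2), this forces $\mathbf g_1=O_P(n^{-1/2})$, and hence $a_n=O(n^{-1/2})$.

We may therefore assume that $a_n=O(n^{-1/2})$, so that $\mathbf g=O_P(n^{-1/2})$. Let $\kappa$ be half the smallest eigenvalue of $I$, and let $K=2\|I\|$. With probability tending to one, (2.2) holds by (A.2), and (2.3) holds by the choice of $\delta_n$. Thus Lemma 1 applies.

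Since $Q$ is upper semicontinuous, it attains its maximum on $B$. By (2.4), any point where it does so is interior and within $\|\mathbf g\|/\kappa$ of $\boldsymbol\beta_0$. This proves existence. (These points are the maximizers of the continuous function $Q(\boldsymbol\beta_1,\mathbf 0)$ on a compact set, so one can be chosen measurably; see Jennrich, 1969, Lemma 2.)

Any root-$n$ consistent local maximizer $\widehat{\boldsymbol\beta}$ lies in $B$, and so satisfies (2.4), with probability tending to one. The first equation of (2.4) is (i). Since $\Sigma\to0$ by (3.3), we have $H_{11}(\widehat{\boldsymbol\beta})=I_1+\Sigma+o_P(1)$. The second equation of (2.4) then reads

$$\sqrt n\big\{(I_1+\Sigma)(\widehat{\boldsymbol\beta}_1-\boldsymbol\beta_{10})+\mathbf b\big\}=\sqrt n(\mathbf g_1+\mathbf b)+o_P(1).$$

The right side converges in distribution to $N(\mathbf 0,I_1)$ by (A.2), which is (ii). ∎

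**Proof of Corollary 1:**

In the submodel $\boldsymbol\beta_2=\mathbf 0$ there are no zero coefficients, so the preceding proof applies to it without (3.2). It yields a root-$n$ consistent $\widetilde{\boldsymbol\beta}=(\widetilde{\boldsymbol\beta}_1^T,\mathbf 0^T)^T$ that satisfies (ii) and, with probability tending to one, is a local maximizer within the submodel.

The expansion leading to (A.2) does not use (3.2) either. It gives $n^{-1}\partial L(\widetilde{\boldsymbol\beta})/\partial\beta_j=O_P(n^{-1/2})$ for $j>s$. By (3.1) and the nonnegativity of the penalty, there is a $c>0$ such that, for all large $n$, $p_{\lambda_n}(\theta)\ge c\lambda_n\theta$ on some interval $[0,\eta_n)$ with $\eta_n>0$.

With probability tending to one, $|n^{-1}\partial L/\partial\beta_j|<c\lambda_n$ for all $j>s$ at $\widetilde{\boldsymbol\beta}$, and hence near it by continuity. On a sufficiently small ball about $\widetilde{\boldsymbol\beta}$, the mean value theorem then gives

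$$Q(\boldsymbol\beta_1,\boldsymbol\beta_2)\le Q(\boldsymbol\beta_1,\mathbf 0)\le Q(\widetilde{\boldsymbol\beta}).$$

Thus $\widetilde{\boldsymbol\beta}$ is a local maximizer of $Q$. ∎
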